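# On the Quadratic Growth Limit in Numerical Integration by Finite Matrix Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An integral of $f(g(x))$ can be approximated by applying $f$ to a finite section of the operator of multiplication by $g$. For a general orthonormal basis, the known convergence theorems stop at quadratically growing $f$. We ask which bases allow faster growth. When the basis functions and inside functions $g$ have finite moments of all orders, there are exactly two possibilities. Either the method converges for every $g$ and every continuous $f$ of polynomial growth, or a single $g$ makes it diverge for all powers $|y|^p$ with $p>2$. The first case occurs precisely when the partial sum operators are uniformly bounded from $L^\infty$ to some $L^q$ with $q>2$. The polynomial basis of any weight function with unbounded support on the real line belongs to the second case, and $g$ can then be chosen entire. For Jacobi polynomials with parameters $\alpha,\beta$ and for $2<p\le r<\infty$, growth of order $p$ is allowed for all $g\in L^r$ if and only if $p<2+r/(2\max(\alpha,\beta)+2)$.

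## 1 Introduction

We consider integrals
$$
I=\int_\Omega f(g(x))\,w(x)\,dx,
$$
where $\Omega\subset\mathbb R^d$, the weight $w\ge0$ has integral one, and the inside function $g$ and outside function $f$ are real. Let $\phi_0=1,\phi_1,\ldots$ be an orthonormal basis of $L^2_w(\Omega)$. Sarmavuori and Särkkä [1] proposed the approximations
$$
I\approx[f(M_n[g])]_{0,0},\qquad [M_n[g]]_{i,j}=\langle\phi_i,g\,\phi_j\rangle,\quad 0\le i,j\le n, \tag{1}
$$
and, for products,
$$
\int_\Omega g_1\cdots g_m\,w\,dx\approx\big[M_n[g_1]\cdots M_n[g_m]\big]_{0,0}. \tag{2}
$$
With $g(x)=x$ and a polynomial basis, (1) is Gaussian quadrature.

In [2], the same authors deduced from strong resolvent convergence that (1) converges for unbounded $g$ when $|f(y)|\le a+by^2$, and that (2) converges for two factors. They reached faster growth when $g$ and the basis functions are polynomials, when all matrix elements are nonnegative, or after changing the weights of the rule. Each of these extensions depends on the particular integrand.

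The user of the method is free to choose the basis. It is therefore natural to ask *which bases allow more than quadratic growth for every inside function with enough moments.*

The answer links the method to the mean convergence of orthogonal series. Pollard [3] showed that Hermite and Laguerre series converge in $L^q_w$ only for $q=2$. Jacobi series were treated by Pollard, by Newman and Rudin [4], and by Muckenhoupt [5]. Máté, Nevai and Totik [6] gave necessary conditions for general weights on $[-1,1]$. For $A_2$ weights on the circle, Alexis, Aptekarev and Denisov [7] bounded both the orthonormal polynomials and the partial sums in $L^q_w$ for some $q>2$. These works concern linear operators, whereas (1) depends nonlinearly on $g$. To our knowledge, no connection between the two problems has been made before.

Write $L^t=L^t_w(\Omega)$ and $X=\bigcap_{t<\infty}L^t$. We assume throughout that every $\phi_i$ belongs to $X$. Let $P_n$ be the orthogonal projection onto $V_n=\operatorname{span}(\phi_0,\ldots,\phi_n)$. The decisive condition is
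$$
\sup_n\|P_n\|_{L^\infty\to L^q}<\infty\quad\text{for some }q\in(2,\infty). \tag{3}
$$

This article contributes the following results.

1. If (3) holds, then (1) converges for all $g\in X$ and all continuous $f$ of polynomial growth, and (2) converges for any number of factors from $X$. If (3) fails, one nonnegative $g\in X$ makes (1) diverge for every power $|y|^p$ with $p>2$ (Theorem 5).
2. For the polynomial basis of any weight with unbounded support in $\mathbb R$, this divergence occurs with an entire function $g$ (Theorem 7). If $\int w^{1+\delta}dx<\infty$ for some $\delta>0$, a polynomial basis on $\mathbb R$ satisfies (3) exactly when it is bounded in some $L^q$ with $q>2$ (Theorem 8).
3. If the $P_n$ are uniformly bounded on some $L^q$ with $q>2$, then $f$ may grow at any rate, provided that $g$ satisfies a corresponding integrability condition (Theorem 9). The signs of the matrix elements play no role.
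4. For Jacobi polynomials, we determine exactly which powers are allowed for all $g\in L^r$, including the critical case (Theorem 12).

Section 2 collects the tools, and Section 3 contains the main theorems. Section 4 applies them to standard bases, and Section 5 concludes.

## 2 Preliminaries

We write $\|\cdot\|_t$ for the norm of $L^t$, $\|\cdot\|_{t\to q}$ for operator norms, $w(E)=\int_Ew\,dx$, and $|E|$ for Lebesgue measure. For $2<r<\infty$, we define $r^*$ by $1/r+1/r^*=1/2$, so that $\|gu\|_2\le\|g\|_r\|u\|_{r^*}$. The constants $C$ and $c$ are positive and never depend on $n$. In the results on general bases, $n$ may be restricted to any infinite set of indices.

The matrix $M_n[g]$ represents the operator $A_n[g]=P_n\,g\,P_n$ on $V_n$. Let $\mu_n$ be its spectral measure at the vector $1$, and let $\mu$ be the distribution of $g$. Then
$$
[f(M_n[g])]_{0,0}=\int f\,d\mu_n,\qquad I=\int f\,d\mu .
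$$

**Definition 1.** A Borel function $f$ is *admissible* for $g$ if it is bounded on bounded sets and continuous $\mu$-almost everywhere. The method has *growth order $p$* for $g$ if $\int f\,d\mu_n\to\int f\,d\mu$, with a finite limit, for every admissible $f$ satisfying $|f(y)|\le C(1+|y|^p)$.

Strong resolvent convergence is obtained in [2] by using $V=\bigcup_nV_n$ as a core. Without the core property, truncations can converge to a different operator [9], so we verify it directly from a density assumption.

**Lemma 1.** *Let $2<r<\infty$, let $g\in L^r$ be real, and let $V$ be dense in $L^{r^*}$. If $f$ is admissible and*
$$
\lim_{R\to\infty}\limsup_{n\to\infty}\int_{|y|>R}|f|\,d\mu_n=0, \tag{4}
$$
*then $f$ is $\mu$-integrable and $\int f\,d\mu_n\to\int f\,d\mu$.*

*Proof.* The graph norm of multiplication by $g$ is dominated by a multiple of $\|\cdot\|_{r^*}$. The graph closure of $V$ therefore contains $L^\infty$, which is a core. For $u\in V$ we have $A_n[g]u\to gu$. By [10, Theorems VIII.25(a) and VIII.20(b)], $\mu_n\to\mu$ weakly.

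Consequently, the integrals of $f$ and $|f|$ converge over bounded intervals whose endpoints are not atoms of $\mu$. If $\pm R$ are not atoms, this also gives $\int_{|y|>R}|f|\,d\mu\le\limsup_n\int_{|y|>R}|f|\,d\mu_n$. The claim now follows from (4). ∎

We use two further facts. First, a sequence that converges in $L^2$ and is bounded in $L^q$ converges in $L^t$ for $2\le t<q$, by Hölder's inequality.

Second, suppose that $\sup_n\|P_n\|_{q\to q}<\infty$, where $2<q<\infty$. Then for $2\le t\le q$, the $P_n$ are uniformly bounded on $L^t$ and converge strongly there to the identity. Indeed, the bound follows from the Riesz–Thorin theorem. It implies that $P_nu\to u$ weakly in $L^t$, so the subspace $V$ is dense in $L^t$.

### 2.1 Matrix inequalities

**Theorem 2.** *Let $A,B$ be bounded positive operators and let $P$ be an orthogonal projection.*

1. *If $0<s\le1$ and $A\preceq B$, then $A^s\preceq B^s$.*
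2. *If $0<s\le1$, then $PA^sP\preceq(PAP)^s$.*
3. *In finite dimension, if $s\ge1$, then $\operatorname{tr}B^s\ge\operatorname{tr}A^s+s\operatorname{tr}\big(A^{s-1}(B-A)\big)$.*

*Proof.* These are the inequalities of Löwner–Heinz [11], Hansen [12] and Klein [11]. ∎

### 2.2 Orthogonal polynomials

When we speak of the polynomial basis of a weight on $\mathbb R$, we assume that all moments are finite and that polynomials are dense in $L^2$. With $a_0=0$ and $a_n>0$ for $n\ge1$, we have
$$
x\phi_n=a_{n+1}\phi_{n+1}+b_n\phi_n+a_n\phi_{n-1}
$$
and the Christoffel–Darboux formula
$$
P_nh(x)=a_{n+1}\int\frac{\phi_{n+1}(x)\phi_n(y)-\phi_n(x)\phi_{n+1}(y)}{x-y}\,h(y)\,w(y)\,dy. \tag{5}
$$
The maximal Hilbert transform
$$
H^*F(x)=\sup_{\delta>0}\Big|\int_{|y-x|>\delta}\frac{F(y)}{x-y}\,dy\Big|
$$
and the Hardy–Littlewood maximal function $\mathcal MF$ satisfy [13]
$$
|\{H^*F+\mathcal MF>\Lambda\}|\le \frac C\Lambda\int|F|\,dx. \tag{6}
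$$

**Theorem 3.** *Let $w$ be proportional to $(1-x)^\alpha(1+x)^\beta$ on $(-1,1)$, where $\alpha,\beta>-1$, and use the polynomial basis.*

1. *Let $1<t<\infty$ and $\alpha',\beta'>-1$. The partial sum operators of the Jacobi series with parameters $\alpha',\beta'$ are uniformly bounded on $L^t_w$ if*
$$
\Big|\frac{\alpha+1}t-\frac{\alpha'+1}2\Big|<\min\Big(\frac14,\frac{\alpha'+1}2\Big)
$$
*and the same inequality holds for $\beta,\beta'$.*
2. *We have $a_n\to1/2$. For a sufficiently large fixed integer $l$, the functions $(1-x^2)^l\phi_n$ are uniformly bounded on $[-1,1]$.*
3. *For continuous real functions $G$ on $[-1,1]$ and $F$ on $\mathbb R$,*
$$
\frac{\operatorname{tr}F(M_n[G])}{n+1}\to\frac1\pi\int_{-1}^1\frac{F(G(x))}{\sqrt{1-x^2}}\,dx .
$$

*Proof.* Statement 1 is [5, Theorem 1]. For statement 2, see [14, (4.5.1) and Theorem 7.32.2].

Statement 3 is Szegő's limit theorem for this basis. For polynomial $G$, the matrix $M_n[G]-G(M_n[x])$ has bounded rank and norm. The eigenvalues of $M_n[x]$ are the zeros of $\phi_{n+1}$, which have the arcsine limit distribution [14, Section 12.7]. Uniform approximation gives the result for continuous $G$. ∎

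## 3 Convergence

We prove the dichotomy in Section 3.1 and apply it to polynomial bases in Section 3.2. Section 3.3 treats growth faster than any power. Sections 3.4 and 3.5 determine how many moments of $g$ are needed for a given power.

For $s>0$, put
$$
S_s(g)=\sup_n\big[\,|M_n[g]|^{2+s}\big]_{0,0}=\sup_n\big\|\,|A_n[g]|^{s/2}P_ng\big\|_2^2 .
$$
The second expression follows from $A_n[g]1=P_ng$. The elements of $M_n[g]$ depend continuously on $g\in L^2$, so $S_s$ is lower semicontinuous on the real space $L^2$.

### 3.1 A dichotomy for polynomially bounded functions

We first show that a bound for any power above two forces a linear estimate for the partial sums.

**Lemma 4.** *Let $0<s\le1$, $2<r<\infty$ and $\epsilon>0$. Let $D\subset\Omega$ be measurable, and let $g_0\in X$ be nonnegative. Suppose that $S_s(g_0+k)\le B$ for every bounded $k\ge0$ that vanishes outside $D$ and has $\|k\|_r\le2\epsilon$. Then*
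$$
\sup_n\|\chi_DP_n\chi_D\|_{\infty\to q}<\infty,\qquad q=\frac{2r}{r-s}.
$$

*Proof.* Let $g\in X$ be nonnegative and put $g_N=\min(g,N)$. Theorem 2 gives $A_n[g]^s\succeq A_n[g_N]^s\succeq A_n[g_N^s]$. Evaluating at $P_ng$ and letting $N\to\infty$, we obtain
$$
\big[M_n[g]^{2+s}\big]_{0,0}\ge\int g^s\,|P_ng|^2\,w\,dx. \tag{7}
$$

Let $G$ and $h$ be bounded nonnegative functions vanishing outside $D$, with $\|G\|_r\le\epsilon$ and $h\le1$. Apply (7) to $g=g_0+G$ and to $g=g_0+G+\epsilon h$. In both cases $g\ge G$, so $\int G^s|P_ng|^2w\,dx\le B$. Taking the difference of the two functions $P_ng$ gives
$$
\epsilon^2\int G^s|P_nh|^2w\,dx\le4B .
$$
The exponents $r/s$ and $q/2$ are conjugate. The supremum over $G$ therefore gives $\epsilon^{2+s}\|\chi_DP_nh\|_q^2\le4B$. A general bounded $h$ is split into the positive and negative parts of its real and imaginary parts. ∎

**Theorem 5.** *Let $\phi_0=1,\phi_1,\ldots$ be an orthonormal basis contained in $X$.*

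1. *If (3) holds, the method has every finite growth order for every real $g\in X$. Moreover, (2) converges for all $m$ and all real $g_1,\ldots,g_m\in X$.*
2. *If (3) fails, there is a nonnegative $g\in X$ such that*
$$
\limsup_{n\to\infty}\big[M_n[g]^p\big]_{0,0}=\infty\quad\text{for every }p>2. \tag{8}
$$
*Such functions form a residual subset of the nonnegative cone of $X$.*

*Proof.* Assume (3). Suppose that $u_n\to u$ in $L^t$ for some $t\in(2,\infty)$, and write $1/t=(1-\eta)/2$. Interpolation between (3) and $\|P_n\|_{2\to2}=1$ shows that $P_nu_n$ is bounded in $L^{t_1}$, where
$$
\frac1{t_1}=\frac{1-\eta}2+\frac\eta q<\frac12 .
$$
Since $P_nu_n\to u$ in $L^2$, it also converges in a space with exponent greater than two.

Thus convergence in *some* $L^t$ with $t>2$ is preserved by $P_n$. By Hölder's inequality, it is also preserved by multiplication by a function in $X$. Induction gives
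$$
A_n[g_1]\cdots A_n[g_m]1\to g_1\cdots g_m\quad\text{in }L^2,
$$
which proves the convergence of (2).

In particular, each even moment of $\mu_n$ is bounded in $n$, so (4) holds for polynomially bounded $f$. For $2<t<q$ and bounded $h$, we have $P_nh\to h$ in $L^t$, so $V$ is dense in $L^t$. Lemma 1 with $r=t^*$ completes the proof of statement 1.

Now assume that (3) fails. The norms $\|\cdot\|_t$, $t=3,4,\ldots$, make the nonnegative cone of $X$ a complete metric space. For positive integers $j$ and $B$, the set $\{g:S_{1/j}(g)\le B\}$ is closed. If it had an interior point, Lemma 4 with $D=\Omega$ would give (3).

By Baire's theorem, $S_{1/j}(g)=\infty$ for all $j$ on a residual set. This implies (8), because $y^{2+1/j}\le1+y^p$ when $y\ge0$ and $2+1/j\le p$. ∎

**Remark 1.** Convergence for the single outside function $|y|^{2.01}$ and all $g\in X$ thus implies convergence for every polynomial and all $g\in X$. Likewise, convergence of (2) for all triples of factors from $X$ implies its convergence for any number of factors.

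### 3.2 Polynomial bases on the real line

We now show that (3) fails for every polynomial basis whose weight has unbounded support. Beyond the assumptions of Section 2.2, nothing is required of the weight. Estimate (10) below is the device of Newman and Rudin [4].

**Lemma 6.** *Consider the polynomial basis of a weight on $\mathbb R$. Let $D=\{|x|\ge R\}$, where $R\ge0$ and $w(D)>0$. Suppose that $\sup_n\|\chi_DP_n\chi_D\|_{\infty\to q}<\infty$ for some $q\in(2,\infty)$. Then $w$ has bounded support. If $R=0$, then also $\sup_n\|\phi_n\|_q<\infty$.*

*Proof.* Choose $\delta>0$ and $E\subset D$ such that $0<|E|<\infty$ and $w\ge\delta$ on $E$. For $n\ge1$, formula (5) applied to $P_{n-1}1=1$ gives
$$
1\le a_n\big(|\phi_n|\,H^*(\phi_{n-1}w)+|\phi_{n-1}|\,H^*(\phi_nw)\big).
$$
We have $\int|\phi_j|w\,dx\le1$. By (6) and Chebyshev's inequality, there is an $L$, independent of $j$, such that each of the sets
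$$
\{H^*(\phi_jw)>L\},\qquad\{x\in E:|\phi_j(x)|>L\|\chi_D\phi_j\|_1\}
$$
has Lebesgue measure less than $|E|/4$. Some point of $E$ lies outside the four sets with $j=n-1,n$. Evaluating there, we find an index $m\in\{n-1,n\}$ with
$$
a_n\|\chi_D\phi_m\|_1\ge c. \tag{9}
$$
In particular, $a_n\ge c$.

The operator $P_m-P_{m-1}$, where $P_{-1}=0$, has rank one. The hypothesis therefore gives
$$
\|\chi_D\phi_m\|_1\,\|\chi_D\phi_m\|_q\le C. \tag{10}
$$
Together with (9), this yields $\|\chi_D\phi_m\|_q\le Ca_n$. By the recurrence and Hölder's inequality,
$$
a_n^2+b_m^2\le\langle\phi_m,x^2\phi_m\rangle\le\|x^2\phi_m\|_2\le R^2+\|x^2\|_{q^*}\|\chi_D\phi_m\|_q\le Ca_n .
$$
Hence $a_n$, $|b_m|$ and $\|x^2\phi_m\|_2$ are bounded independently of $n$. Furthermore,
$$
a_n|b_{n-1}+b_n|=|\langle\phi_{n-1},x^2\phi_n\rangle|\le\|x^2\phi_m\|_2 .
$$
Since $a_n\ge c$, both $b_{n-1}$ and $b_n$ are bounded.

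Bounded recurrence coefficients give $\|x^k\|_2\le C^k$ for all $k$, so the support is bounded. If $R=0$, the same point evaluation gives $1\le Ca_n\|\phi_{n-1}\|_1\|\phi_n\|_1$, because (6) allows the threshold $L$ for $H^*(\phi_jw)$ to be replaced by $L\|\phi_j\|_1$. Thus $\|\phi_n\|_1\ge c$. Estimate (10), which holds for every index, then gives $\|\phi_n\|_q\le C$. ∎

For polynomial inside functions, polynomial growth of $f$ is covered by [2]. The next theorem shows that this does not extend to entire inside functions.

**Theorem 7.** *Consider the polynomial basis of any weight with unbounded support in $\mathbb R$. There is an entire function $g$, nonnegative on $\mathbb R$ and belonging to $X$, for which (8) holds.*

*Proof.* Let $\mathcal E$ be the cone of entire functions that are nonnegative on $\mathbb R$ and belong to $X$. Give it the topology of locally uniform convergence on $\mathbb C$ together with convergence in every $L^t$, $t<\infty$. It is a complete metric space. As in Theorem 5, it suffices to show that $\{g\in\mathcal E:S_s(g)\le B\}$ has empty interior for $0<s\le1$.

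Suppose that $g_0$ is an interior point. Then there are $r>2$, $R>0$ and $\epsilon>0$ such that $S_s(g_0+k)\le B$ whenever $k\in\mathcal E$, $\|k\|_r<3\epsilon$ and $\max_{|z|\le R}|k(z)|<3\epsilon$.

Put $D=\{|x|\ge3R\}$. Let $k\ge0$ be any bounded function that vanishes outside $D$ and has $\|k\|_r\le2\epsilon$. The functions
$$
k_\tau(z)=\frac1{\sqrt{\pi\tau}}\int_Dk(y)\,e^{-(z-y)^2/\tau}\,dy
$$
belong to $\mathcal E$. As $\tau\to0$, they converge to $k$ boundedly and almost everywhere on $\mathbb R$, hence in $L^r$. For $|z|\le R$ and $y\in D$,
$$
\operatorname{Re}(z-y)^2\ge(|y|-R)^2-R^2\ge y^2/3,
$$
so $k_\tau\to0$ uniformly on this disc.

Thus $S_s(g_0+k_\tau)\le B$ for small $\tau$, and lower semicontinuity gives $S_s(g_0+k)\le B$. Lemmas 4 and 6 now imply that the support is bounded, a contradiction. ∎

Under a mild assumption on $w$, the two cases of Theorem 5 can be distinguished by the size of the polynomials alone. The criterion is the $L^q$ form of Steklov's problem, which is studied on the circle in [7].

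**Theorem 8.** *Consider the polynomial basis of a weight on $\mathbb R$ with $\int w^{1+\delta}dx<\infty$ for some $\delta>0$. The method has every finite growth order for every real $g\in X$ if and only if $\sup_n\|\phi_n\|_q<\infty$ for some $q>2$.*

*Proof.* By Theorem 5, the first property is equivalent to (3). Lemma 6 with $R=0$ shows that (3) implies the bound on the polynomials. The converse is Lemma 14 in Appendix A. ∎

### 3.3 Convergence for fast-growing functions

If the partial sums are bounded on $L^q$ itself, we can compare the tail of the quadrature rule with the tail of $g$.

**Theorem 9.** *Let $2<q<\infty$ and $K=\sup_n\|P_n\|_{q\to q}<\infty$. For every real $g\in L^{q^*}$, every $\lambda>0$ and every $n$,*
$$
\mu_n\{|y|>2K\lambda\}\le\frac{\|g\,\chi_{\{|g|>\lambda\}}\|_{q^*}^2}{(K\lambda)^2}. \tag{11}
$$
*Let $F:[0,\infty)\to[1,\infty)$ be nondecreasing, and suppose that $g\sqrt{F(4K|g|)}\in L^{q^*}$. Then (1) converges for every admissible $f$ with $|f(y)|\le F(|y|)$.*

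*Proof.* Put $g_1=g\chi_{\{|g|>\lambda\}}$ and $u_j=A_n[g-g_1]^j1$. Then $\|u_j\|_q\le(K\lambda)^j$. Let $\Pi$ be the spectral projection of $A_n[g]$ for $\{|y|>2K\lambda\}$. Since $A_n[g]u_j=u_{j+1}+P_n(g_1u_j)$, we have
$$
2K\lambda\,\|\Pi u_j\|_2\le\|\Pi A_n[g]u_j\|_2\le\|\Pi u_{j+1}\|_2+\|g_1\|_{q^*}(K\lambda)^j .
$$
Iterating $N$ times gives $\|\Pi1\|_2\le2^{-N}+\|g_1\|_{q^*}/(K\lambda)$, which proves (11).

By (11) and the monotonicity of $F$,
$$
\int_{2K\lambda<|y|\le4K\lambda}F(|y|)\,d\mu_n\le(K\lambda)^{-2}\big\|g\sqrt{F(4K|g|)}\big\|_{q^*}^2 .
$$
Summing over large dyadic $\lambda$ proves (4). Since $V$ is dense in $L^q$, Lemma 1 applies with $r=q^*$. ∎

### 3.4 Inside functions with finitely many moments

To obtain sharp exponents, we need fractional powers of $A_n[g]$. Their estimate uses projections onto $V_n$ that need not be orthogonal.

**Definition 2.** The spaces $V_n$ are *locally complemented on $[2,T]$* if there are $\delta>0$ and $K\ge1$ with the following property. For every $n$ and all $t_0,t_1\in[2,T]$ with $|1/t_0-1/t_1|\le\delta$, some linear projection onto $V_n$ has norm at most $K$ on both $L^{t_0}$ and $L^{t_1}$.

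The next proof joins local interpolation estimates together, in the manner of Wolff's reiteration theorem [15].

**Lemma 10.** *Let $2<r<\infty$, and let the $V_n$ be locally complemented on $[2,r^*]$. For $0\le\theta\le1$, define $1/t(\theta)=1/2-\theta/r$. Then, for real $g\in L^r$ and $u\in V_n$,*
$$
\big\|\,|A_n[g]|^\theta u\big\|_2\le C\,\|g\|_r^\theta\,\|u\|_{t(\theta)},
$$
*where $C$ is independent of $g$, $u$ and $n$.*

*Proof.* By scaling, assume that $\|g\|_r=1$. On $V_n$, put $B=1+|A_n[g]|$ and
$$
N(\theta)=\sup_{0\ne u\in V_n}\frac{\|B^\theta u\|_2}{\|u\|_{t(\theta)}} .
$$
These numbers are positive and finite, with $N(0)=1$ and $N(1)\le2$.

If $|\theta_0-\theta_1|\le r\delta$, let $Q$ be the projection given by Definition 2 for $t(\theta_0)$ and $t(\theta_1)$. Imaginary powers of $B$ are unitary. Stein's interpolation theorem [13], applied to $B^{(1-z)\theta_0+z\theta_1}Q$, gives
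$$
N((1-\eta)\theta_0+\eta\theta_1)\le K\,N(\theta_0)^{1-\eta}N(\theta_1)^\eta,\qquad0\le\eta\le1. \tag{12}
$$

Fix an integer $J\ge2/(r\delta)$. By (12) with $\eta=1/2$, the sequence
$$
\log N(j/J)-j(J-j)\log K,\qquad j=0,\ldots,J,
$$
has nonnegative second differences. It is therefore bounded by the larger of its end values, which is at most $\log2$. Thus $N(j/J)\le2K^{J^2}$. One more application of (12) bounds $N$ between the grid points. ∎

**Theorem 11.** *Let $2<q\le r<\infty$ and $\sup_n\|P_n\|_{q\to q}<\infty$. Suppose that the $V_n$ are locally complemented on $[2,r^*]$ and that $V$ is dense in $L^{r^*}$. Then, for every real $g\in L^r$, the method has growth order*
$$
p=2+r\Big(1-\frac2q\Big).
$$
*In particular, if $2<p<\infty$ and the $P_n$ are uniformly bounded on $L^{\max(p,p^*)}$, the method has growth order $p$ for every real $g\in L^p$.*

*Proof.* Write $p/2-1=m+\theta$, where $m\ge0$ is an integer and $0\le\theta<1$. Define $1/t_j=1/q+j/r$ for $0\le j\le m$. Then $2\le t_j\le q$ and $t_m=t(\theta)$. Hölder's inequality and the strong convergence of $P_n$ on $L^{t_j}$ give, by induction,
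$$
A_n[g]^{j+1}1\to g^{j+1}\quad\text{in }L^{t_j}.
$$

Put $u_n=A_n[g]^{m+1}1$, and let $\Pi$ be the spectral projection of $A_n[g]$ for $\{|y|>R\}$. For fixed $u\in V$ and large $n$, Lemma 10 gives
$$
\Big(\int_{|y|>R}|y|^p\,d\mu_n\Big)^{1/2}=\big\|\Pi\,|A_n[g]|^\theta u_n\big\|_2\le C\|g\|_r^\theta\,\|u_n-u\|_{t_m}+R^{\theta-1}\|gu\|_2 .
$$
Let $n\to\infty$ and then $R\to\infty$. The remaining bound is a constant times $\|g^{m+1}-u\|_{t_m}$, which can be made arbitrarily small by the choice of $u$. This proves (4), and Lemma 1 applies.

For the last statement, take $q=r=p$ and use $P_n$ in Definition 2. ∎

### 3.5 The exact growth order for Jacobi polynomials

For general $g\in L^r$, the integral of $|g|^p$ is finite only when $p\le r$. Within this range, we have a complete answer.

**Theorem 12.** *Consider the Jacobi basis with parameters $\alpha,\beta>-1$, and put $\gamma=\max(\alpha,\beta)$. Let $2<p\le r<\infty$. The method has growth order $p$ for every real $g\in L^r$ if and only if*
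$$
p<2+\frac r{2\gamma+2}. \tag{13}
$$
*If (13) fails, then $[\,|M_n[g]|^p]_{0,0}$ is unbounded for some real $g\in L^r$.*

*Proof.* By Theorem 3, the $P_n$ are uniformly bounded on $L^q$, $2\le q<\infty$, when
$$
\frac12-\frac1q<\frac1{4\gamma+4}. \tag{14}
$$
Given $t_0\in[2,r^*]$, choose $\alpha'+1=2(\alpha+1)/t_0$ and $\beta'+1=2(\beta+1)/t_0$. The corresponding partial sums are projections onto $V_n$. By Theorem 3 and interpolation, they are uniformly bounded on $L^t$ for $t$ near $t_0$. By compactness, the $V_n$ are locally complemented on $[2,r^*]$. Polynomials are also dense in $L^{r^*}$.

If (13) holds, define $q$ by $p=2+r(1-2/q)$. Then $2<q\le r$ and (14) holds, so Theorem 11 proves convergence.

Suppose now that (13) fails. By symmetry, assume that $\gamma=\alpha$. Put $s=r/(2\gamma+2)$, so that $2+s\le p\le r$. It suffices to find a real $g\in L^r$ with $S_s(g)=\infty$.

Assume that there is none. By Baire's theorem and the density of bounded functions, there are a bounded real $g_0$ and numbers $\epsilon,B>0$ such that
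$$
S_s(g)\le B\quad\text{whenever }\|g-g_0\|_r\le2\epsilon .
$$
Below, $G\ge0$ is any continuous function on $[-1,1]$ with $\|G\|_r\le\epsilon$, and all constants are independent of $G$.

*Step 1: a linear estimate.* We claim that
$$
\|A_n[G]^{s/2}P_nh\|_2\le C\|h\|_\infty \tag{15}
$$
for all bounded real $h$.

Let $\|h\|_\infty\le\epsilon$, and put
$$
A=A_n[G],\qquad E=A_n[g_0+h],\qquad v=P_n(G+g_0+h).
$$
Write $s/2=m+\theta$, where $m\ge0$ is an integer and $0\le\theta<1$. We know that $\|\,|A+E|^{s/2}v\|_2^2\le B$. Since $v=(A+E)1$ and $y^{2m+2}\le1+|y|^{2+s}$, we also have $\|(A+E)^mv\|_2^2\le1+B$.

The norms $\|E\|_{2\to2}$ are bounded, so $A^2\preceq2(A+E)^2+C$. Theorem 2 gives $A^{2\theta}\preceq C(|A+E|^{2\theta}+1)$, and hence
$$
\|A^\theta(A+E)^mv\|_2\le C. \tag{16}
$$

If $m\ge1$, the difference $(A+E)^m-A^m$ is a sum of $2^m-1$ products $W$ of factors $A$ and $E$. Each product contains at most $m-1$ factors $A$. Define $q$ by
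$$
\frac12-\frac1q=\frac{s/2-1}r=\frac1{4\gamma+4}-\frac1r .
$$
Then (14) holds. We have $q\ge2$ because $s\ge2$, and $q\le r$ because $2+s\le r$. Thus $\|v\|_q\le C$.

Within the range of exponents $[2,q]$, the operator $E$ is uniformly bounded on each $L^t$. In the same range, $A$ is uniformly bounded from $L^t$ to the space with reciprocal exponent $1/t+1/r$. Since $1/q+(m-1)/r=1/t(\theta)$, we get $\|Wv\|_{t(\theta)}\le C$. Lemma 10 gives $\|A^\theta Wv\|_2\le C$.

Together with (16), this proves $\|A^{s/2}v\|_2\le C$. For $m=0$, the same bound is (16) itself. Subtracting the vector $v$ that corresponds to $h=0$ proves (15).

*Step 2: the last basis function.* By Theorem 3, the functions $h_n=(1-x^2)^l\phi_{n+2l}$ are uniformly bounded for a suitable fixed $l\ge1$. They are orthogonal to all polynomials of degree less than $n$. Comparing leading coefficients gives
$$
P_nh_n=(-1)^l\,a_{n+1}\cdots a_{n+2l}\,\phi_n .
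$$
The product is bounded away from zero. Therefore (15) yields
$$
\langle\phi_n,A_n[G]^s\phi_n\rangle\le C\quad\text{for all }n. \tag{17}
$$

*Step 3: passage to traces.* If $s\le1$, Theorem 2 and (17) give $\int G^s\phi_n^2\,w\,dx\le C$. Summing, we get $\operatorname{tr}M_n[G^s]\le C(n+1)$.

If $s>1$, put $A=A_n[G]$ and $u=A^{1/2}\phi_n$. The nonzero eigenvalues of $A_{n-1}[G]=P_{n-1}AP_{n-1}$ are those of $A^{1/2}P_{n-1}A^{1/2}=A-uu^*$. Klein's inequality gives
$$
\operatorname{tr}M_n[G]^s-\operatorname{tr}M_{n-1}[G]^s\le s\langle u,A^{s-1}u\rangle=s\langle\phi_n,A^s\phi_n\rangle .
$$
Summing and using (17), we get $\operatorname{tr}M_n[G]^s\le C(n+1)$.

In both cases, statement 3 of Theorem 3 implies
$$
\int_{-1}^1\frac{G(x)^s}{\sqrt{1-x^2}}\,dx\le C. \tag{18}
$$

*Step 4: contradiction.* Consider
$$
G_0(x)=\Big(\sqrt{1-x}\,\log\frac4{1-x}\Big)^{-1/s}.
$$
Near $x=1$, the function $G_0^r\,w$ is comparable to $(1-x)^{-1}\big(\log\frac4{1-x}\big)^{-r/s}$. Since $r>s$, we have $G_0\in L^r$. However, $G_0^s/\sqrt{1-x^2}$ is not integrable. The continuous functions $G=\epsilon\min(G_0,N)/\|G_0\|_r$ therefore violate (18) for large $N$. ∎

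## 4 Examples

The following examples are consequences of the theorems and involve no numerical computation.

Consider first the Laguerre and Hermite bases, which are used in the experiments of [2]. By Theorem 7, each has an entire inside function with finite moments of all orders for which even the approximation of $\int g^3w\,dx$ is unbounded. The same holds for the Gaussian weight on $\mathbb R^d$ when polynomials are truncated by total degree, because for $g=g(x_1)$ the rule reduces to the one-dimensional rule.

A change of basis removes the divergence. For any weight on $\mathbb R$, let $W(x)=\int_{-\infty}^xw(y)\,dy$ and take
$$
\phi_0=1,\qquad\phi_k(x)=\sqrt2\cos(\pi kW(x)),\quad k\ge1.
$$
The map $W$ identifies $L^t_w$ with $L^t(0,1)$. By M. Riesz's theorem [13], the partial sums are uniformly bounded for all $1<t<\infty$. Theorem 11 gives growth order $p$ for every real $g\in L^p$, $p>2$, which is the weakest possible moment assumption. For the Gaussian weight and $|g(x)|\le C(1+|x|)$, Theorem 9 also covers every admissible $f$ with $|f(y)|\le C\exp(|y|^a)$, $0<a<2$.

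Table 1 specialises Theorem 12 to three classical bases. In the Legendre case, finiteness of $\int|g|^pw\,dx$ guarantees growth order $p$ for $2<p<4$, but not for $p=4$.

**Table 1.** Growth orders $p>2$ that hold for all real $g\in L^r$.

| Basis | Exact range |
|---|---|
| Chebyshev, first kind | $p\le r$ |
| Legendre | $p\le r$ and $p<2+r/2$ |
| Chebyshev, second kind | $p\le r$ and $p<2+r/3$ |

In several dimensions, the order of the basis functions alone can decide the outcome.

**Theorem 13.** *Let $\Omega=[0,1)^d$ with $d\ge2$, let $w=1$, and use the basis $e^{2\pi ik\cdot x}$, $k\in\mathbb Z^d$.*

1. *With the truncations $\max_j|k_j|\le n$, the method has growth order $p$ for every real $g\in L^p$, $2<p<\infty$.*
2. *With the truncations $|k|^2\le n$, there is a nonnegative $g\in X$ satisfying (8).*

*Proof.* Statement 1 follows from Theorem 11 and M. Riesz's theorem in each variable.

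For statement 2, suppose that (3) holds. By duality, $\|P_nu\|_1\le C\|u\|_t$ for some $t\in(1,2)$. We use Stein's randomisation argument [16]. Let $E=\{|P_nu|>\lambda\}$ have positive measure, and put $N=\lceil1/|E|\rceil$. Define
$$
U(x)=\sum_{j=1}^N\varepsilon_j\,u(x-x_j),
$$
with independent random signs $\varepsilon_j$ and independent uniform translations $x_j$ of the torus. Since $t\le2$, we have $\mathbb E\|U\|_t\le N^{1/t}\|u\|_t$. The operator $P_n$ commutes with translations, so for each $x$,
$$
\mathbb E|P_nU(x)|\ge\mathbb E\max_j|P_nu(x-x_j)|\ge\lambda\big(1-(1-|E|)^N\big)\ge\lambda(1-e^{-1}).
$$
Integrating in $x$ and using $N\le2/|E|$ gives $\lambda|E|^{1/t}\le C\|u\|_t$.

By Marcinkiewicz interpolation, the spherical partial sums are then uniformly bounded on $L^{t_1}$ for $t<t_1<2$. This contradicts Fefferman's ball multiplier theorem [8], which by transference [13] allows such a bound only for the exponent two. Hence (3) fails, and Theorem 5 applies. ∎

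## 5 Conclusions

For inside functions with finite moments of all orders, a basis either allows every polynomial growth order or guarantees no order above two. Condition (3) decides between the two cases. Polynomial bases for weights with unbounded support on the line belong to the second case, as do spherical Fourier truncations in dimension at least two. Jacobi bases, mapped cosine bases and cubic Fourier truncations belong to the first. For Jacobi bases, we have also found the exact relation between the moments of the inside function and the allowed growth of the outside function.

The divergent examples come from Baire's theorem, so they do not decide convergence for an individual prescribed $g$. We also do not claim that the integrability condition in Theorem 9 is sharp.

## Appendix A. From bounds on polynomials to bounds on partial sums

The proof below uses the Whitney decomposition argument familiar from Coifman and Fefferman [17].

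**Lemma 14.** *Consider the polynomial basis of a weight on $\mathbb R$. If $\int w^{1+\delta}dx<\infty$ for some $\delta>0$ and $\sup_n\|\phi_n\|_q<\infty$ for some $q\in(2,\infty)$, then (3) holds, possibly with a smaller exponent.*

*Proof.* We have $a_{n+1}\le\|x\phi_n\|_2\le\|x\|_{q^*}\|\phi_n\|_q\le C$. Let $|h|\le1$ and put $F_j=\phi_jhw$, so that $\int|F_j|\,dx\le1$. For $\Lambda>0$, the set
$$
O=\bigcup_{j=n,n+1}\{H^*F_j+\mathcal MF_j>\Lambda\}
$$
is open. By (6) and Hölder's inequality, $w(O)\le C\Lambda^{-\eta}$, where $\eta=\delta/(1+\delta)$. Outside $O$, formula (5) gives $|P_nh|\le C\Lambda(|\phi_n|+|\phi_{n+1}|)$.

Decompose $O$ into Whitney intervals $J$, with disjoint interiors and $|J|\le\operatorname{dist}(J,\mathbb R\setminus O)\le4|J|$. Their concentric doubles $2J$ lie in $O$ and have bounded overlap. For $x\in J$, choose $z\notin O$ with $|x-z|\le5|J|$. Then, for $j=n,n+1$,
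$$
\Big|\int_{\mathbb R\setminus2J}\frac{F_j(y)}{x-y}\,dy\Big|\le H^*F_j(z)+C\mathcal MF_j(z)\le C\Lambda .
$$
To see this, split the integral at $|y-z|=10|J|$. On the inner part, use $|x-y|\ge|J|/2$. On the outer part, replacing $x$ by $z$ changes the kernel by at most $10|J|/|y-z|^2$.

Consequently, almost everywhere,
$$
|P_nh|\le C\Lambda(|\phi_n|+|\phi_{n+1}|)+\psi,\qquad \psi=\sum_J\chi_J\,|P_n(h\chi_{2J})| .
$$
Since $P_n$ is a contraction on $L^2$, we have $\|\psi\|_2^2\le\sum_Jw(2J)\le C\Lambda^{-\eta}$. Chebyshev's inequality gives
$$
w\{|P_nh|>\tau\}\le C\Lambda^q\tau^{-q}+C\Lambda^{-\eta}\tau^{-2}.
$$
Choose $\Lambda=\tau^\kappa$ with $\kappa=(q-2)/(q+\eta)$. The right-hand side becomes $C\tau^{-2-\kappa\eta}$. Thus $P_nh$ is bounded in $L^t$, uniformly in $n$ and $h$, for $2<t<2+\kappa\eta$. ∎
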